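\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\xv}{\boldsymbol x}
\newcommand{\yv}{\boldsymbol y}
\newcommand{\wv}{\boldsymbol w}
\newcommand{\zv}{\boldsymbol z}
\newcommand{\gv}{\boldsymbol g}
\newcommand{\uv}{\boldsymbol u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
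\DeclareMathOperator{\diag}{diag}

\title{Sparse Images under Speckle Noise: Minimax Rates and the\\
Recovery Transition for Independent Gaussian Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilook coherent imaging system records $\yv_l=A_lX_o\wv_l+\zv_l\in\R^m$, $l=1,\dots,L$. Here $X_o=\diag(\xv_o)$ is an image with $n$ pixels, $\wv_l$ is Gaussian speckle, and $\zv_l$ is Gaussian noise of variance $\sigma_z^2$. Suppose that at most $k$ pixels are nonzero and that their values lie in a fixed interval $[x_{\min},x_{\max}]$ with $0<x_{\min}<x_{\max}$. Xing, Jana and Maleki showed that the minimax risk has order $k/(nL)$ if $m\ge k\log(en/k)$ and the additive noise is small.

We determine how far this result extends, for independent Gaussian operators, every $m\ge2$ and every $\sigma_z>0$. There is an explicit critical number of looks $L_*$ such that the risk has order $k/n$ for $L\le cL_*$, and order
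$\frac{\max\{\sigma_z^4,m^2,k^2\}\,k}{m^2nL}$
for $L\ge CL_*$. When $k,m,L$ and $n/k$ tend to infinity, we also find the risk across the transition, with its constant, up to an additive $o(k/n)$ and an arbitrarily small relative change in $L$. The least favorable images have two brightness levels: the bright pixels can be located, but their speckle hides the dim ones. For $m,\sigma_z^2=o(k)$ this gives a continuous risk curve in closed form, with two distinct sharp thresholds.
\end{abstract}

\section{Introduction}

\subsection{Motivation and main objective}

Images formed with coherent light, as in synthetic aperture radar and digital holography, are corrupted by multiplicative speckle noise. The usual remedy is to take several looks at the same scene. This leads to the model
\begin{equation}\label{eq:model}
\yv_l=A_lX_o\wv_l+\zv_l,\qquad l=1,\dots,L,
\end{equation}
with $X_o=\diag(\xv_o)$, $\wv_l\sim N(0,I_n)$ and $\zv_l\sim N(0,\sigma_z^2I_m)$. We take the known forward operators $A_l\in\R^{m\times n}$ to have i.i.d.\ $N(0,1)$ entries. All these random objects are independent.

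\citet{XJM} developed the minimax theory of \eqref{eq:model}. For classes of complexity $k$ in which every pixel is bounded away from zero, they obtained the worst-case rate
\begin{equation}\label{eq:dense}
\frac{\max(\sigma_z^4,m^2,n^2)\,k\log n}{m^2nL}
\end{equation}
under mild growth conditions. They also observed that sparse images behave differently, since a dark pixel produces no speckle. Let
\[
\mathcal S_k^{\rm bdd}=\bigl\{\xv\in(\{0\}\cup[x_{\min},x_{\max}])^n:\|\xv\|_0\le k\bigr\},
\qquad
R=\inf_{\widehat\xv}\sup_{\xv_o\in\mathcal S_k^{\rm bdd}}\E\Bigl[\frac{\|\widehat\xv-\xv_o\|_2^2}{n}\Bigr].
\]
Their Theorem~2.11 states that, for $m\ge k\log(en/k)$,
\begin{equation}\label{eq:old}
c\,\frac{k}{nL}\le R\le C\Bigl(\frac{k}{nL}+\frac{\sigma_z^2k\log(n/k)}{mn}\Bigr).
\end{equation}
The two sides agree when $\sigma_z^2\le m/(L\log(n/k))$, a condition that becomes stricter as more looks are collected. The assumption on $m$ asks for enough sensors to run compressed sensing on each look separately. We study three questions:
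\begin{enumerate}
\item How few sensors, and how much additive noise, are compatible with the rate $k/(nL)$? What replaces this rate when it fails?
\item How many looks are needed before any estimator improves on the zero image?
\item Does the risk then drop at once, as in the all-or-nothing transition of binary sparse regression, or gradually?
\end{enumerate}

\subsection{Notations}

We assume throughout that $1\le k\le n$, $m\ge2$, $\sigma_z>0$, and that $0<x_{\min}<x_{\max}$ are fixed. We write
\[
a=x_{\min}^2,\qquad b=x_{\max}^2,\qquad \sigma=\sigma_z,\qquad \Lambda=\log(en/k),\qquad h(x)=x-\log(1+x).
\]
Positive constants $c,C$ depend only on $a$ and $b$ unless we say otherwise, and may change from line to line. The relation $u\asymp v$ means $cv\le u\le Cv$. The symbols $O_P$ and $o_P$ have their usual meaning. The $i$th column of $A_l$ is $\gv_{l,i}$, and ``the columns in $W$'' are the vectors $\gv_{l,i}$ with $i\in W$, $l\le L$. Finally, $Y=(\yv_1,\dots,\yv_L)$.

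\subsection{Organization of the paper}

Section~\ref{sec:main} states the results and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:prelim} collects the tools. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. The appendices prove the auxiliary lemmas and the corollaries.

\section{Our main contributions}\label{sec:main}

\subsection{The minimax rate on both sides of the threshold}

Define
\begin{equation}\label{eq:J}
\Gamma=\frac{m}{k+\sigma^2},\qquad \gamma=\min(\Gamma,1),\qquad
J=\gamma^2+\gamma\,\frac{(m-k)_+}{k}\log\Bigl(1+\frac{k}{\sigma^2}\Bigr),\qquad L_*=\frac{\Lambda}{J}.
\end{equation}
The ratio $\Gamma$ compares the signal of one pixel with the additive noise plus the speckle of the other pixels. The quantity $J$ plays the role of the information that one look carries about the position of one pixel.

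\begin{theorem}\label{thm:rate}
There are constants $c_0,C_0>0$, depending only on $x_{\min}$ and $x_{\max}$, such that the following hold for all $m\ge2$, $1\le k\le n$, $L\ge1$ and $\sigma_z>0$.
\begin{enumerate}[label=(\alph*)]
\item We always have $R\ge c\,\frac kn\min\bigl(1,\frac1{L\gamma^2}\bigr)$.
\item If $L\le c_0L_*$, then $R\asymp k/n$.
\item If $L\ge C_0L_*$, then
\[
R\asymp\frac{k}{nL\gamma^2}\asymp\frac{\max(\sigma_z^4,m^2,k^2)\,k}{m^2nL}.
\]
\end{enumerate}
\end{theorem}

Compared with \eqref{eq:dense}, the term $n^2$ in the maximum becomes $k^2$. The logarithm leaves the rate and appears only in the threshold $L_*$.

\subsection{Sharp asymptotics across the transition}

Theorem~\ref{thm:rate} places the transition in the window $c_0L_*<L<C_0L_*$. To describe it, consider an image with $j$ dim pixels of intensity (squared amplitude) $t\in[a,b]$ and $k-j$ bright pixels of intensity $b$. Let $G\in\R^{m\times j}$ and $G'\in\R^{m\times(k-j)}$ be independent standard Gaussian matrices. Put
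\begin{equation}\label{eq:Ijt}
\cI(j,t)=\frac12\,\E\log\frac{\det\bigl(\sigma^2I_m+bG'G'^\top+jt\,I_m\bigr)}{\det\bigl(\sigma^2I_m+bG'G'^\top+t\,GG^\top\bigr)}.
\end{equation}
This measures how well one look distinguishes the dim pixels from white noise of the same power. The largest energy that can be hidden from $L$ looks turns out to be
\begin{equation}\label{eq:E}
\cE(L)=\max\bigl\{jt:\ 1\le j\le k,\ a\le t\le b,\ L\,\cI(j,t)\le j\Lambda\bigr\}.
\end{equation}
Here $L$ may be any positive real number, and the maximum of the empty set is $0$.

\begin{theorem}\label{thm:sharp}
Fix $0<x_{\min}<x_{\max}$ and $\eps\in(0,1)$. Suppose that
\begin{equation}\label{eq:asym}
k\to\infty,\qquad m\to\infty,\qquad L\to\infty,\qquad n/k\to\infty,
\end{equation}
at arbitrary relative rates, and let $\sigma_z>0$ vary arbitrarily. Then
\[
\cE\bigl((1+\eps)L\bigr)-o(k)\ \le\ nR\ \le\ \cE\bigl((1-\eps)L\bigr)+o(k).
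\]
\end{theorem}

The maximization can be solved explicitly when either source of noise dominates.

\begin{corollary}[Speckle dominates]\label{cor:speckle}
Assume \eqref{eq:asym}, $m=o(k)$, $\sigma_z^2=o(k)$ and $\frac{m}{2k}\sqrt{L/\Lambda}\to\lambda\in(0,\infty)$. With $r=x_{\min}^2/x_{\max}^2$,
\[
\frac{nR}{k\,x_{\max}^2}\longrightarrow\Phi(\lambda)=
\begin{cases}
1,&\lambda\le1,\\[2pt]
\bigl(\sqrt\lambda-\sqrt{\lambda-1}\bigr)^2,&1\le\lambda\le\frac1{r(2-r)},\\[4pt]
\dfrac{r(1-\lambda r)}{1-r},&\frac1{r(2-r)}\le\lambda\le\frac1r,\\[8pt]
0,&\lambda\ge\frac1r.
\end{cases}
\]
\end{corollary}

\begin{corollary}[Additive noise dominates]\label{cor:noise}
Assume \eqref{eq:asym} and $k=o(\sigma_z^2)$. Let $t_*>0$ solve $h(mt_*/\sigma_z^2)=2\Lambda/L$, and suppose that $t_*\to t_0\in(0,\infty)$ with $t_0\ne x_{\min}^2$. Then
\[
\frac{nR}{k}\longrightarrow\min(t_0,x_{\max}^2)\,\mathbf 1\{t_0>x_{\min}^2\}.
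\]
\end{corollary}

\subsection{Interpretation of results}

\begin{remark}[How far \eqref{eq:old} can be improved]
Let $m\ge k\Lambda$, as in \eqref{eq:old}. Then $R\asymp k/(nL)$ whenever
\[
\sigma_z^2\le c\,m\min(1,L/\Lambda).
\]
For large $L$ this follows from Theorem~\ref{thm:rate}(c) and the inequality $J\ge\Gamma\gamma$ in \eqref{eq:facts}. For bounded $L$ the zero image suffices. The condition cannot be weakened. If $L\to\infty$ and $\sigma_z^2/(m\min(1,L/\Lambda))\to\infty$, then parts (a) and (b), with $J\le2m/\sigma_z^2$, give $nLR/k\to\infty$. So the tolerable noise level grows with the number of looks until it reaches order $m$.

The number of sensors can also be reduced. For $m=k\ge2$ and $\sigma_z^2\le k$, the rate $k/(nL)$ is attained once $L\ge C\Lambda$. By part (a), it is not attained if $m=o(k)$ and $L\to\infty$.
\end{remark}

\begin{remark}[Why the transition is gradual]
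In linear regression, a large coefficient can be subtracted once it has been estimated. A bright pixel cannot be subtracted, because its speckle is redrawn at every look. Thus an image can spend some pixels on producing interference and hide its remaining energy behind them. In Corollary~\ref{cor:speckle}, the zero image is asymptotically minimax up to $4(k/m)^2\Lambda$ looks, whereas a risk of $o(k/n)$ needs $(x_{\max}/x_{\min})^4$ times as many.
\end{remark}

\begin{remark}[The case $m=k$]
For $m=k$, inequality \eqref{eq:bartlett} below gives $\cI(k,b)\le(1+o(1))k/2$. Hence, under \eqref{eq:asym}, the zero image is asymptotically minimax for $L\le(2-\eps)\Lambda$, however small $\sigma_z$ is.
\end{remark}

\begin{remark}[Scope]
The lower bounds in Theorem~\ref{thm:rate} use only the marginal law of each $A_l$, so they also hold when $A_1=\dots=A_L$. We claim the other results only for independent operators. In the part of the window where $\cE((1-\eps)L)=o(k)$, we prove $R=o(k/n)$ but do not determine its order. The estimator for Theorem~\ref{thm:rate}(c) runs in polynomial time when $m\le k+\sigma_z^2$. In general our estimators use exhaustive search.
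\end{remark}

\section{Related works}\label{sec:related}

\begin{enumerate}
\item \emph{Coherent imaging.} Recovery guarantees for \eqref{eq:model} begin with \citet{ZJM}, and the minimax formulation used here is that of \citet{XJM}. Recently, \citet{CYLJM} attained \eqref{eq:dense} by preconditioned gradient descent for sufficiently tall matrices, and for sufficiently fat ones with $m\ge Ck\log(en)$. In these regimes they also removed a term independent of $L$ from the fixed-operator bound of \citet{XJM}. They assume that every pixel is bounded below, so their results do not apply to $\mathcal S_k^{\rm bdd}$. To our knowledge, \eqref{eq:old} is the best published statement about $R$.

\item \emph{Joint support recovery.} The vectors $X_o\wv_l$ are Gaussian with a common support, and this literature contains the work closest to ours. \citet{RMTa} proved that exact support recovery without additive noise takes $\Theta((k/m)^2\log(k(n-k)))$ samples when $(\log k)^2\le m<k/2$. The factor $(k/m)^2$ in $L_*$ is therefore theirs. Their upper bound allows additive noise. Their lower bound is for the noiseless model, with $m/k$ bounded away from one. For deterministic inputs, \citet{RMTb} gave an upper bound of order $\log n/(\Gamma\gamma)$ in our notation. \citet{PYL} studied $m>k$, and \citet{RG} gave bounds for partial recovery with linear sparsity. Our Lemmas~\ref{lem:list} and~\ref{lem:screen} are variants of the quadratic estimator of \citet{RMTa}. Section~\ref{sec:upper-rate} also uses the exhaustive least squares decoder analyzed by \citet{Wai}. What we add is a mean squared error theory for all ratios $m/k$ and all noise levels, and the sharp curve of Theorem~\ref{thm:sharp}.

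\item \emph{Sharp thresholds.} Indexing errors by the missed subset of the support, and charging each subset its conditional information, comes from multiple access theory. \citet{JR} used it for a fixed sparsity and a fixed number of looks, and \citet{SC} developed it for general models. \citet{RXZ} proved the all-or-nothing transition for binary sparse regression. Our lower bound controls the posterior by a first moment and a change of measure, as in work on planted subgraphs \citep{MNSSZ}. The ingredients specific to speckle are the reduction to two-level images (Lemma~\ref{lem:info}) and a likelihood estimate that is uniform over subsets and noise levels (Lemma~\ref{lem:key}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Elementary facts and Gaussian inequalities}

The quantities in \eqref{eq:J} satisfy
\begin{equation}\label{eq:facts}
\gamma^2=\min(1,\Gamma\gamma),\qquad J\ge\Gamma\gamma,\qquad J\le2\gamma^2\ \text{ if }\Gamma\le1.
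\end{equation}
The second relation follows from $\log(1+k/\sigma^2)\ge k/(k+\sigma^2)$. The third follows from $\log(1+k/\sigma^2)\le k/\sigma^2$ and from $(m-k)/\sigma^2\le\Gamma$, which holds when $\Gamma\le1$.

Let $\eta_i$ be i.i.d.\ $N(0,1)$ and $Q=\sum_i\beta_i(\eta_i^2-1)$. If all $\beta_i\ge0$, then by \citet[Lemma~1]{LM},
\begin{equation}\label{eq:LM}
\PP\bigl(Q<-2\|\beta\|_2\sqrt u\bigr)\le e^{-u},\qquad
\PP\bigl(Q>2\|\beta\|_2\sqrt u+2\|\beta\|_\infty u\bigr)\le e^{-u}.
\end{equation}
For weights of both signs, it follows that $Q\le4\|\beta\|_2\sqrt u+2\|\beta\|_\infty u$ with probability at least $1-2e^{-u}$. We also use the Chernoff bound
\begin{equation}\label{eq:smallball}
\PP(\chi_d^2\le\theta d)\le(e\theta)^{d/2},
\end{equation}
and the Maurey--Pisier inequality \citep[Theorem~2.2]{Pis}: for a smooth integrable function $F$ of a standard Gaussian vector and $s\in\R$,
\begin{equation}\label{eq:MP}
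\E e^{s(F-\E F)}\le\E e^{\pi^2s^2\|\nabla F\|_2^2/8}.
\end{equation}

\begin{lemma}\label{lem:schur}
Let $\gv,\gv_1,\gv_2,\dots$ be i.i.d.\ $N(0,I_m)$. Let $B=vI_m+\sum_ip_i\gv_i\gv_i^\top$ be a finite sum with $v>0$ and $0\le p_i\le b$, and put $P=v+\sum_ip_i$. Then $\Var(\log\det B)\le Cm$. If $P>(m+3)b$, then also
\[
\E(\gv^\top B^{-1}\gv)^2\le\frac{m(m+2)}{(P-(m+3)b)^2}.
\]
\end{lemma}

\subsection{The information carried by a set of pixels}

We describe an image by its intensities $p_i=x_i^2$. They range over
$\cP=\{p\in(\{0\}\cup[a,b])^n:\|p\|_0\le k\}$.
For $p\in\cP$ with support $S$, and for $W\subseteq S$, put $p(W)=\sum_{i\in W}p_i$ and
\[
\Sigma_l=\sigma^2I_m+\sum_{i\in S}p_i\gv_{l,i}\gv_{l,i}^\top,\qquad
\Sigma_{l,W}=(\sigma^2+p(W))I_m+\sum_{i\in S\setminus W}p_i\gv_{l,i}\gv_{l,i}^\top.
\]
Let $f_p$ and $\phi_W$ be the densities of $\bigotimes_lN(0,\Sigma_l)$ and $\bigotimes_lN(0,\Sigma_{l,W})$. Thus $f_p$ is the density of $Y$ given the operators. Define
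\[
\cI_p(W)=\tfrac12\,\E\bigl[\log\det\Sigma_{1,W}-\log\det\Sigma_1\bigr].
\]
Since $\Sigma_{l,W}$ is the average of $\Sigma_l$ over the columns in $W$,
\begin{equation}\label{eq:KLI}
\E\KL(f_p\,\|\,\phi_W)=L\,\cI_p(W).
\end{equation}
For the two-level image in \eqref{eq:Ijt}, with set of dim pixels $T$, we have $\cI(j,t)=\cI_p(T)$.

\begin{lemma}\label{lem:info}
Let $p\in\cP$ have support $S$, and let $1\le j\le k$ and $t\in[a,b]$.
\begin{enumerate}[label=(\alph*)]
\item For nonempty $W\subseteq S$, we have $\cI_p(W)\ge\cI(|W|,p(W)/|W|)$.
\item If $p$ is constant on a nonempty $T\subseteq S$, then $\cI_p(W)\ge\frac{|W|}{|T|}\cI_p(T)$ for all $W\subseteq T$.
\item We have $\cI(j,t)\ge cj\Gamma\gamma$ and $\cI(k,t)\le CkJ$.
\item If $k,m\to\infty$ and either $m=o(k)$ or $k=o(\sigma^2)$, then uniformly in $j$ and $t$,
\[
\cI(j,t)=(1+o(1))\,\frac j2\,h\Bigl(\frac{mt}{\sigma^2+(k-j)b+jt}\Bigr).
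\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:KL}
Let $p\in\cP$ have support $S$, with $|S|\ge\delta k$ for some $\delta\in(0,1]$. Let $p'=p+d$ be a random element of $\cP$ with support $S$, independent of the operators. If $\E d_id_{i'}=0$ for $i\ne i'$, then
\[
\E\KL(f_p\,\|\,f_{p'})\le C\delta^{-2}L\gamma^2\,\E\|d\|_2^2.
\]
\end{lemma}

\subsection{Concentration of likelihood ratios}

The next lemma drives both halves of Theorem~\ref{thm:sharp}. It says that a model which ignores the columns in $W$ loses at least about $L\,\cI_p(W)$ in log-likelihood.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:asym} and $L\Gamma\gamma=O(\Lambda)$, and fix $\delta>0$. Let the data be generated by any sequence $p\in\cP$ whose support $S$ has $|S|\ge\delta k$. For each $W\subseteq S$, let $q_W$ be a probability density on $\R^{mL}$ that depends only on the columns in $S\setminus W$.
\begin{enumerate}[label=(\alph*)]
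\item Uniformly over all $W\subseteq S$ with $|W|\ge\delta k$,
\[
\log\frac{f_p(Y)}{q_W(Y)}\ge L\,\cI_p(W)-o_P(k\Lambda).
\]
\item For any nonrandom $T\subseteq S$ with $|T|\ge\delta k$,
\[
\log\frac{f_p(Y)}{\phi_T(Y)}=L\,\cI_p(T)+o_P(k\Lambda).
\]
\end{enumerate}
\end{lemma}

We use one union bound repeatedly. If a statement fails with probability $O(e^{-2k})$ for each $W\subseteq S$, then it holds for all $W$ at once with probability $1-o(1)$ as $k\to\infty$.

\section{Proofs of the lower bounds}\label{sec:lower}

Put $N=\lfloor n/k\rfloor$ and fix $k$ disjoint blocks of $N$ pixels each.

\subsection{Proof of Theorem~\ref{thm:rate}(a) and (b)}

For (a), fix a support of size $k$. Let each intensity on it be $a$ or $a+\Delta$, where
\[
\Delta=c\min\bigl(1,(L\gamma^2)^{-1/2}\bigr)\le b-a.
\]
Take two such images that differ in one pixel. By Lemma~\ref{lem:KL}, the divergence between the two laws of the data is at most $CL\gamma^2\Delta^2\le1/2$ for small $c$. Their total variation distance is then at most $1/2$. The two amplitudes differ by at least $\Delta/(2\sqrt b)$, so Assouad's lemma \citep{Yu} gives $nR\ge ck\Delta^2$.

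For (b), the zero image gives $nR\le kb$. If $N<16$, then $\Lambda<4$ and $L\gamma^2\le LJ\le4c_0$, so the lower bound follows from (a).

Let $N\ge16$, so that $\Lambda\le2\log N$. In each block place one pixel of intensity $a$, at independent uniform positions $\tau=(\tau_1,\dots,\tau_k)$. The density $\phi_S$ does not depend on $\tau$. By \eqref{eq:KLI} and Lemma~\ref{lem:info}(c), the mutual information between $\tau$ and the data is at most
\[
L\,\cI(k,a)\le CkLJ\le\tfrac k4\log N
\]
for small $c_0$. By independence, this also bounds the sum over $i$ of the mutual information between $\tau_i$ and the data. Fano's inequality, applied in each block, shows that any estimate of $\tau$ is wrong in at least $k(1-\frac14-\frac{\log2}{\log N})\ge k/2$ blocks in expectation.

Given $\widehat\xv$, estimate $\tau_i$ by the nearest candidate in block $i$. Distinct candidates are at distance $\sqrt{2a}$, so each wrong block costs at least $a/2$ in squared error. Hence $nR\ge ka/4$.\qed

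\subsection{Proof of the lower bound in Theorem~\ref{thm:sharp}}

\noindent\textbf{Construction of the prior.}
There is nothing to prove if $\cE((1+\eps)L)=o(k)$. Passing to a subsequence, we may assume that $\cE((1+\eps)L)=jt$, where
\begin{equation}\label{eq:hidden}
j\ge\delta_0k,\qquad L\,\cI(j,t)\le\frac{j\Lambda}{1+\eps},
\end{equation}
and $\delta_0>0$ is fixed. Lemma~\ref{lem:info}(c) then gives $L\Gamma\gamma=O(\Lambda)$, so Lemma~\ref{lem:key} applies.

In each of the first $j$ blocks, place a pixel of intensity $t$ at an independent uniform position. Denote these positions by $\tau\in[N]^j$ and the set of these pixels by $T$. In each remaining block, give intensity $b$ to the first pixel. Let $p$ be the resulting intensity vector, let $S$ be its support, and write $f_\tau=f_p$.

\medskip\noindent\textbf{Bounding the posterior.}
Given the operators, $Y$ has density $\bar f=N^{-j}\sum_{\tau'}f_{\tau'}$. The density $\phi_T$ involves only the columns of the bright pixels, so it does not depend on $\tau$. Markov's inequality gives
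\begin{equation}\label{eq:denominator}
\PP\bigl(\bar f(Y)\le e^{-k}\phi_T(Y)\bigr)\le e^{-k}.
\end{equation}

For $W\subseteq T$, let $Z_W=N^{-j}\sum f_{\tau'}(Y)$, where the sum is over those $\tau'$ that miss exactly the pixels in $W$. The posterior mass of these $\tau'$ is $Z_W/\bar f(Y)$. There are at most $N^{|W|}$ of them, and none uses a column in $W$.

Given $\tau$, the columns outside $S$ are independent of $Y$ and of the columns in $S$. The average of $Z_W$ over the columns outside $S$ is therefore at most $N^{-(j-|W|)}q_W(Y)$, where $q_W$ is a density that depends only on the columns in $S\setminus W$. By Markov's inequality and the union bound, with probability $1-o(1)$ we have, for all $W\subseteq T$,
\[
Z_W\le e^{2k}N^{-(j-|W|)}q_W(Y),\qquad q_W(Y)\le e^{2k}f_p(Y).
\]
Combine the first inequality with \eqref{eq:denominator}, with $\log N=(1+o(1))\Lambda$, and with Lemma~\ref{lem:key}(b) applied conditionally on $\tau$. Uniformly in $W$, we obtain
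\begin{equation}\label{eq:posterior}
\log\frac{Z_W}{\bar f(Y)}\le-(j-|W|)\Lambda+L\,\cI(j,t)-\log\frac{f_p(Y)}{q_W(Y)}+o_P(k\Lambda).
\end{equation}

Fix $0<\delta<\eps\delta_0/4$ and consider the sets with $|W|\le j-\delta k$.
\begin{itemize}
\item If $|W|\ge\delta k$, use Lemma~\ref{lem:key}(a), Lemma~\ref{lem:info}(b) and \eqref{eq:hidden}. Up to $o_P(k\Lambda)$, the right side of \eqref{eq:posterior} is at most
\[
-(j-|W|)\Bigl(\Lambda-\frac{L\,\cI(j,t)}{j}\Bigr)\le-\frac{\eps\delta}{2}k\Lambda.
\]
\item If $|W|<\delta k$, use $q_W(Y)\le e^{2k}f_p(Y)$. Up to $o_P(k\Lambda)$, the right side is at most
\[
\delta k\Lambda-\frac{\eps}{1+\eps}j\Lambda\le-\frac{\eps\delta_0}{4}k\Lambda.
\]
\end{itemize}
There are at most $2^k$ sets and $\Lambda\to\infty$. Hence the total posterior mass of $\{|W|\le j-\delta k\}$ tends to zero in probability, and so also in expectation.

\medskip\noindent\textbf{Concluding the proof.}
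Let $\xv'$ be drawn from the posterior, and let $W'\subseteq T$ be the set that it misses. The Bayes risk under squared loss is
\[
\E\|\xv_o\|_2^2-\E\langle\xv_o,\xv'\rangle=t\,\E|W'|\ge(1-o(1))\,t\,(j-\delta k).
\]
This is a lower bound for $nR$. Since $\delta$ is arbitrarily small, $nR\ge jt-o(k)$.\qed

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{General strategy}

We use some looks to build a short list of candidate pixels, and fresh looks to estimate the pixels on the list. In this section $p$ is the true intensity vector and $S$ is its support.

\begin{lemma}\label{lem:list}
Let $\widehat S\subseteq[n]$ be a random set that is independent of a group of $L'$ looks. From $\widehat S$ and these looks one can compute an estimator with
\[
\E\|\widehat\xv-\xv_o\|_2^2\le\E\,p(S\setminus\widehat S)+\frac{C\,\E|\widehat S|}{L'\gamma^2}.
\]
\end{lemma}

\begin{proof}
Fix a pixel $i$ and a look. Write $\yv=u\gv+\yv'$, where $u=x_{o,i}w_i$, $\gv$ is the $i$th column, and $\yv'$ is independent of $(u,\gv)$. Given the speckle, $\yv'\sim N(0,\nu I_m)$, and $\E\nu^2\le C(k+\sigma^2)^2$. We have
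\[
\langle\gv,\yv\rangle^2-\|\yv\|^2
=u^2(\|\gv\|^4-\|\gv\|^2)+2u(\|\gv\|^2-1)\langle\gv,\yv'\rangle+\langle\gv,\yv'\rangle^2-\|\yv'\|^2.
\]
This has mean $m(m+1)p_i$. Its second moment is at most
\[
C\bigl(m^4+m^3(k+\sigma^2)+m^2(k+\sigma^2)^2\bigr)\le Cm^4/\gamma^2.
\]
Dividing by $m(m+1)$ and averaging over the looks estimates $p_i$ with mean squared error at most $C/(L'\gamma^2)$. Move this estimate to a nearest point of $\{0\}\cup[a,b]$, which at most doubles the absolute error. Then take the square root, which is $a^{-1/2}$-Lipschitz on that set. Use the result for $i\in\widehat S$, and use $0$ for $i\notin\widehat S$.
\end{proof}

\begin{lemma}\label{lem:screen}
Consider \eqref{eq:model} with $m'\ge1$ sensors, $L'$ looks, at most $n$ pixels, and a support $S$ of size $s$. Put $\Gamma'=m'/(s+\sigma^2)$, $\gamma'=\min(\Gamma',1)$ and
\[
V_i=\sum_{l=1}^{L'}\frac{\langle\gv_{l,i},\yv_l\rangle^2}{\|\yv_l\|^2},\qquad
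\widehat S=\bigl\{i:V_i>L'+2\sqrt{L'\Lambda}+2\Lambda\bigr\}.
\]
Then $\E|\widehat S\setminus S|\le k$. Moreover, there is a constant $C_1$ such that, if $m'\ge2$ and $L'\Gamma'\gamma'\ge C_1\Lambda$, then $\PP(i\notin\widehat S)\le C/(L'\gamma'^2)$ for each $i\in S$.
\end{lemma}

\begin{proof}
For $i\notin S$ we have $V_i\sim\chi_{L'}^2$, so \eqref{eq:LM} gives $\E|\widehat S\setminus S|\le ne^{-\Lambda}\le k$.

Let $i\in S$, fix a look and condition on its speckle. Put $\nu=\sigma^2+\sum_rp_rw_r^2$ and $\theta=x_{o,i}w_i/\sqrt\nu$. The vectors $\gv_i$ and $\yv/\sqrt\nu$ are standard Gaussian, with coordinatewise correlation $\theta$. Hence $\langle\gv_i,\yv\rangle/\|\yv\|$ is distributed as $\theta\chi_{m'}+\sqrt{1-\theta^2}\,\eta$, with an independent $\eta\sim N(0,1)$.

Cauchy--Schwarz gives $\E\theta^2\ge a/\E(w_i^2\nu)\ge c/(s+\sigma^2)$. Also, $\theta^2$ is at most $bw_i^2/\sigma^2$ and at most $(b/a)w_i^2/\sum_{r\in S}w_r^2$, so $\E\theta^4\le C/(s+\sigma^2)^2$. Therefore
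\[
\E V_i=L'\bigl(1+(m'-1)\E\theta^2\bigr)\ge L'+cL'\Gamma',\qquad \Var V_i\le CL'(1+\Gamma'^2).
\]
For large $C_1$ we have $2\sqrt{L'\Lambda}+2\Lambda\le cL'\Gamma'/2$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(c)}\label{sec:upper-rate}

By \eqref{eq:facts}, $LJ\ge C_0\Lambda$ implies $L\gamma^2\ge1$ when $C_0\ge2$. So the lower bound follows from part (a). For the upper bound, the zero image suffices if $L<48$. Otherwise, form three groups of $L'=\lfloor L/3\rfloor\ge\max(16,L/4)$ looks. By Lemma~\ref{lem:list}, it is enough to construct from the first two groups a list with
\begin{equation}\label{eq:goal}
\E|\widehat S|\le3k,\qquad \E|S\setminus\widehat S|\le\frac{Ck}{L\gamma^2}.
\end{equation}

Let $K$ be a large constant, and choose $C_0$ large in terms of $K$. If $J\le(K+2)\Gamma\gamma$, then Lemma~\ref{lem:screen} gives \eqref{eq:goal}, because $\Gamma'\ge\Gamma$.

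Suppose now that $J>(K+2)\Gamma\gamma$, and put $m'=m-k$ and $\varrho=k/\sigma^2$. By \eqref{eq:facts} we have $\Gamma>1$. Thus $\gamma=1$, $m'\ge1$ and
\[
J=1+\frac{m'}k\log(1+\varrho)\le(2+\varrho)\Gamma.
\]
It follows that $\varrho>K$. Since $J>2$, it also follows that
\begin{equation}\label{eq:highsnr}
J\le\frac{4m'}{k}\log\varrho,\qquad\text{and hence}\qquad L'm'\log\varrho\ge64k\Lambda.
\end{equation}

\noindent\textbf{Finding most of the support.}
For a set $U$ of $k$ pixels, let $D(U)$ be the sum, over the first group of looks, of the squared distances from $\yv_l$ to the span of $\{\gv_{l,i}:i\in U\}$. Let $S_1$ minimize $D$. Given the speckle, $D(U)$ is distributed as
\[
\sum_l\Bigl(\sigma^2+\sum_{i\in S\setminus U}p_iw_{l,i}^2\Bigr)\chi^2_{m',l}
\]
with independent chi-square variables. Taking one fixed $U\supseteq S$ and using Chebyshev's inequality, we get $D(S_1)\le2\sigma^2L'm'$ with probability at least $1-2/L'$.

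Put $j_0=\lceil k\varrho^{-1/2}\rceil$. Call the speckle bad if some $W\subseteq S$ of size $j_0$ has $\sum_{i\in W}w_{l,i}^2\le j_0\varrho^{-1/4}$ in at least half of the $L'$ looks. By \eqref{eq:smallball} and $L'\ge16$, this has probability at most
\[
(e\varrho^{1/2})^{j_0}\,2^{L'}\,(e\varrho^{-1/4})^{j_0L'/4}\le(3\varrho^{-1/32})^{j_0L'}\le e^{-L'}
\]
for large $K$.

If the speckle is not bad and $|S\setminus U|\ge j_0$, then $D(U)$ stochastically dominates $a\sigma^2\varrho^{1/4}\chi_d^2$, where $d=m'\lceil L'/2\rceil$. By \eqref{eq:smallball}, the conditional probability that $D(U)\le2\sigma^2L'm'$ is at most
\[
(4e\varrho^{-1/4}/a)^{d/2}\le\varrho^{-L'm'/32}.
\]
There are at most $e^{k\Lambda}$ sets $U$. By \eqref{eq:highsnr}, the union of these events has probability at most $\varrho^{-L'm'/64}\le e^{-L'}$. We conclude that
\begin{equation}\label{eq:stage1}
s:=|S\setminus S_1|<k\varrho^{-1/2}\qquad\text{with probability at least }1-C/L.
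\end{equation}

\noindent\textbf{Finding the rest.}
In each look of the second group, project onto the orthogonal complement of the columns in $S_1$. Given $S_1$ and those columns, the projected data follow \eqref{eq:model} with $m'$ sensors, pixel set $[n]\setminus S_1$ and support $S\setminus S_1$. Let $S_2$ be the list of Lemma~\ref{lem:screen} for these data. Then $\widehat S=S_1\cup S_2$ has expected size at most $3k$.

If $s=0$, nothing is missed. If $1\le s<k\varrho^{-1/2}$, then $s+\sigma^2\le2k\varrho^{-1/2}$, and for large $K$,
\[
\Gamma'\ge\frac{m'}{2k}\varrho^{1/2}\ge\frac{4m'}{k}\log\varrho\ge J>2.
\]
Thus $m'\ge2$, $\gamma'=1$ and $L'\Gamma'\ge C_1\Lambda$. By Lemma~\ref{lem:screen}, each remaining pixel is missed with probability at most $C/L$. Together with \eqref{eq:stage1}, this proves \eqref{eq:goal}.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:sharp}}

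We argue along subsequences. If $L\Gamma\gamma/\Lambda\to\infty$, then \eqref{eq:facts} and Theorem~\ref{thm:rate}(c) give $nR=o(k)$. If $L\gamma^2$ is bounded, then eventually $\Gamma\le1$, and $LJ$ is bounded. In that case $\cE((1-\eps)L)=kb$ eventually, by Lemma~\ref{lem:info}(c), and the zero image suffices. We may therefore assume that
\[
L\Gamma\gamma=O(\Lambda),\qquad L\gamma^2\to\infty.
\]
Use $L'=\lceil(1-\eps/2)L\rceil$ looks for the list and the rest for Lemma~\ref{lem:list}. Below, $Y$ and all densities refer to these $L'$ looks. It suffices to construct a list with $|\widehat S|\le k$ such that, for every sequence $p\in\cP$ and every fixed $\delta\in(0,1)$,
\begin{equation}\label{eq:missed}
\PP\Bigl(p(S\setminus\widehat S)\le\cE((1-\eps)L)+b\delta k\Bigr)\to1.
\end{equation}
Indeed, the missed energy never exceeds $kb$, and Lemma~\ref{lem:list} adds only $o(k)$. In proving \eqref{eq:missed} we may assume that $|S|\ge\delta k$.

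\medskip\noindent\textbf{The estimator.}
Let $M=\lceil\Lambda\rceil$. Let $\cP_0\subset\cP$ consist of the vectors whose nonzero entries lie in the grid $\{a+i(b-a)/M:0\le i\le M\}$. Take
\[
\widehat p\in\operatorname*{arg\,max}_{p'\in\cP_0}\ e^{-\Lambda\|p'\|_0}f_{p'}(Y),
\]
and let $\widehat S$ be its support.

Round each nonzero $p_i$ to an adjacent grid point, independently and without bias. By Lemma~\ref{lem:KL}, some nonrandom outcome $p^*\in\cP_0$, with support $S$, satisfies
\[
\E\KL(f_p\,\|\,f_{p^*})=O(L\gamma^2k/M^2)=O(k).
\]
The positive part of a log-likelihood ratio has mean at most the divergence plus one. Hence
\begin{equation}\label{eq:round}
\log\frac{f_p(Y)}{f_{p^*}(Y)}\le o_P(k\Lambda).
\end{equation}

\noindent\textbf{Bounding the competitors.}
Write $S'$ for the support of $p'$. For $W\subseteq S$, put
\[
Z_W=\sum_{p'\in\cP_0:\ S\setminus S'=W}e^{-\Lambda|S'\setminus S|}f_{p'}(Y).
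\]
The weights in this sum add up to at most $(M+1)^k(1+e^{-\Lambda})^n=e^{o(k\Lambda)}$. The columns outside $S$ are independent of $Y$ and of the columns in $S$. Averaging over them turns $Z_W$ into its total weight times $q_W(Y)$, where $q_W$ is a density that depends only on the columns in $S\setminus W$. By Markov's inequality and the union bound, with probability $1-o(1)$,
\begin{equation}\label{eq:ZW}
Z_W\le e^{o(k\Lambda)}q_W(Y)\qquad\text{for all }W\subseteq S.
\end{equation}

\noindent\textbf{Final bound on the missed energy.}
Let $\widehat W=S\setminus\widehat S$. Comparing $\widehat p$ with $p^*$ gives $f_{p^*}(Y)\le e^{\Lambda|\widehat W|}Z_{\widehat W}$. By \eqref{eq:round}, \eqref{eq:ZW} and Lemma~\ref{lem:key}(a), either $|\widehat W|<\delta k$ or
\[
L'\,\cI_p(\widehat W)\le|\widehat W|\Lambda+o_P(k\Lambda).
\]
In the first case $p(\widehat W)\le b\delta k$. When $|\widehat W|\ge\delta k$, put $j=|\widehat W|$ and $t=p(\widehat W)/j$. Since $L'\ge(1-\eps/2)L$, Lemma~\ref{lem:info}(a) gives $(1-\eps)L\,\cI(j,t)\le j\Lambda$ outside an event of probability $o(1)$. Then $p(\widehat W)=jt\le\cE((1-\eps)L)$. This proves \eqref{eq:missed}.\qed

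\appendix

\section{Proofs of auxiliary lemmas from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:schur}}

Let $G$ have columns $\sqrt{p_i}\,\gv_i$, let $G_-$ be $G$ without its first row, and put $B_-=vI+G_-G_-^\top$. The Schur complement
\[
D=1/(B^{-1})_{11}=\det B/\det B_-
\]
equals $v$ plus the quadratic form of $\Pi=I-G_-^\top B_-^{-1}G_-$ in the first row of $G$. We have $0\preceq\Pi\preceq I$ and $\Tr(I-\Pi)\le m-1$. Given $G_-$, therefore, $D$ is distributed as $v+\sum_i\beta_i\eta_i^2$, where
\[
0\le\beta_i\le b,\qquad v+\sum_i\beta_i\ge P':=P-(m-1)b.
\]

The ratio $Z=D/\E[D\mid G_-]$ is a convex combination of $1$ and the $\eta_i^2$. Convexity gives $\E Z^{-1/4}\le\E|\eta_1|^{-1/2}<\infty$. Hence $\E\log^2Z\le C\,\E(Z+Z^{-1/4})\le C$. The Efron--Stein inequality over the $m$ rows now gives $\Var(\log\det B)\le Cm$.

For $u\ge0$ we have $e^{-uv}\le(1+2ub)^{-v/(2b)}$ and $(1+2u\beta_i)^{-1/2}\le(1+2ub)^{-\beta_i/(2b)}$. If $P'>4b$, it follows that
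\[
\E D^{-2}=\int_0^\infty u\,\E e^{-uD}\,du\le\int_0^\infty u(1+2ub)^{-P'/(2b)}\,du=\frac1{(P'-2b)(P'-4b)}.
\]
By rotation invariance, $\gv^\top B^{-1}\gv$ is distributed as $\chi_m^2/D$ with independent numerator and denominator. This gives the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:info}}

For an integrable random matrix $Z\succeq0$ and a nonrandom $B\succ0$, define
\[
H_Z(B)=\log\det(B+\E Z)-\E\log\det(B+Z).
\]
We first show that $H_Z$ is nonincreasing in the semidefinite order and convex. Its derivative in a symmetric direction $D$ is
\[
\Tr\bigl(D[(B+\E Z)^{-1}-\E(B+Z)^{-1}]\bigr).
\]
This is nonpositive for $D\succeq0$, by operator convexity of the inverse. The second derivative is $\E\kappa(B+Z)-\kappa(B+\E Z)$, where $\kappa(X)=\Tr(X^{-1}DX^{-1}D)$. So it suffices that $\kappa$ be convex, which is a special case of a theorem of \citet{Ando}. To verify it directly, apply a congruence that turns a given line through a positive definite matrix into $I+s\diag(e_i)$. Along this line,
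\[
\kappa=\sum_{i,i'}\frac{\widetilde D_{ii'}^2}{(1+se_i)(1+se_{i'})},
\]
where $\widetilde D$ is the image of $D$. Each nonzero term is log-convex in $s$.

In the rest of the proof we drop the look index.

\medskip\noindent\textbf{Part (a).}
We have $2\cI_p(W)=\E H_Z(B)$, with $Z=\sum_{i\in W}p_i\gv_i\gv_i^\top$ and the independent matrix $B=\Sigma-Z$. Raise the intensities in $S\setminus W$ to $b$, and add pixels of intensity $b$ until the support has size $k$. This increases $B$, so it does not increase $H_Z(B)$. Next, $\E\log\det(B+Z)$ is concave and symmetric in $(p_i)_{i\in W}$. Replacing these intensities by their average does not decrease it and leaves $\E Z$ unchanged.

\medskip\noindent\textbf{Part (b).}
Let $t$ be the common value of $p$ on $T$, and let $W_r$ consist of the first $r$ elements of $T$. Put $B_r=\Sigma_{W_r}-tI_m$ for $1\le r\le|T|$, and let $H=H_{t\gv\gv^\top}$ with $\gv\sim N(0,I_m)$. Then
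\begin{equation}\label{eq:increment}
2\cI_p(W_r)-2\cI_p(W_{r-1})=\E H(B_r).
\end{equation}
The matrix $B_{r+1}$ is the average of $B_r$ over one column. By convexity of $H$, the increments \eqref{eq:increment} are nonincreasing. Thus $r\mapsto\cI_p(W_r)$ is concave and vanishes at $0$, which proves (b).

\medskip\noindent\textbf{Part (c).}
Apply \eqref{eq:increment} to the two-level image. Put $P=\sigma^2+(k-j)b+jt$ and $s=t/P\le1$, so that $ms\asymp\Gamma$ and $\E B_r=(P-t)I_m$. Convexity and monotonicity of $H$, followed by Jensen's inequality, give
\begin{align}
\E H(B_r)\ge H(PI_m)&\ge m\log(1+s)-\log(1+ms)\notag\\
&=\int_0^s\frac{m(m-1)u}{(1+u)(1+mu)}\,du\ \ge\ \frac{1-1/m}{1+s}\,h(ms).\label{eq:inc-lower}
\end{align}
Since $h(x)\ge x^2/(2+2x)$ for $x\ge0$, summing over $r$ gives $\cI(j,t)\ge cj\Gamma\gamma$.

In the other direction,
\begin{equation}\label{eq:inc-upper}
\E H(B_r)=\E\log\det(I_m+tB_r^{-1})-\E\log(1+t\gv^\top B_r^{-1}\gv)\le\E h(t\gv^\top B_r^{-1}\gv),
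\end{equation}
because $\log\det(I_m+tB_r^{-1})\le t\Tr B_r^{-1}$. If $\sigma^2+ka\ge2(m+4)b$, then $\Gamma\le C\gamma$. In this case Lemma~\ref{lem:schur} and $h(x)\le x^2/2$ give $\cI(k,t)\le Ck\gamma^2\le CkJ$.

Otherwise $\gamma\ge c$, and it suffices to show that
\begin{equation}\label{eq:Ik}
2\cI(k,t)\le k\log(4e)+(m-k)_+\log(1+kt/\sigma^2).
\end{equation}
Let $m\le k$. Then $2\cI(k,t)=H_{tGG^\top}(\sigma^2I_m)$, which does not decrease as $\sigma\downarrow0$. The determinant of $GG^\top$ is distributed as a product of independent chi-square variables, so
\begin{equation}\label{eq:bartlett}
2\cI(k,t)\le\sum_{d=k-m+1}^k\bigl(\log k-\E\log\chi_d^2\bigr).
\end{equation}
Concavity of the logarithm gives $\E\log\chi_d^2\ge\log d+\E\log\chi_1^2\ge\log(d/4)$. The sum is therefore at most $k\log(4e)$.

For $m>k$, let $G_1$ consist of the first $k$ rows of $G$. Then
\[
\det(\sigma^2I_m+tGG^\top)=\sigma^{2(m-k)}\det(\sigma^2I_k+tG^\top G)\ge\sigma^{2(m-k)}\det(\sigma^2I_k+tG_1G_1^\top).
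\]
This reduces \eqref{eq:Ik} to the case $m=k$.

\medskip\noindent\textbf{Part (d).}
The lower bound follows from \eqref{eq:inc-lower}, since $s\le b/(ka)\to0$. For the upper bound, put $\Theta=P\gv^\top B_r^{-1}\gv/m$. On $(0,\infty)$, $h(x)$ increases and $h(x)/x^2$ decreases. So \eqref{eq:inc-upper} is at most $h(ms)\,\E\max(1,\Theta^2)$.

Jensen's inequality gives $\E\Theta\ge1$. Moreover, $\E\Theta^2\le1+o(1)$ uniformly in $j,t,r$. This follows from Lemma~\ref{lem:schur} if $m=o(k)$, and from $B_r\succeq\sigma^2I_m$ if $k=o(\sigma^2)$. Hence $\Theta\to1$ in $L^2$, uniformly, and (d) follows.\qed

\subsection{Proof of Lemma~\ref{lem:KL}}

Consider one look, with covariances $\Sigma$ under $p$ and $\Sigma'$ under $p'$. The eigenvalues $\mu_r$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ lie in $[a/b,b/a]$. The divergence for this look is
\[
\frac12\sum_r\bigl(\log\mu_r+\mu_r^{-1}-1\bigr)\le C\sum_r(\mu_r-1)^2=C\sum_{i,i'\in S}d_id_{i'}(\gv_i^\top\Sigma^{-1}\gv_{i'})^2.
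\]
The terms with $i\ne i'$ have mean zero. We always have $\gv_i^\top\Sigma^{-1}\gv_i\le1/a$. If $\sigma^2+|S|a\ge2(m+4)b$, we can also apply Lemma~\ref{lem:schur} to $B=\Sigma-p_i\gv_i\gv_i^\top\preceq\Sigma$. Together these give
\[
\E(\gv_i^\top\Sigma^{-1}\gv_i)^2\le C\min\Bigl(1,\frac{m}{|S|+\sigma^2}\Bigr)^2\le C\delta^{-2}\gamma^2.
\]
Summing over pixels and looks completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

In this proof constants may depend on $\delta$, and $W$ ranges over the subsets of $S$ with $|W|\ge\delta k$. Put $v=\sigma^2+p(W)$, so that $\Sigma_{l,W}\succeq vI_m$ and $m/v\le C\Gamma$. Treating $\Gamma\le1$ and $\Gamma>1$ separately, the assumptions give
\begin{equation}\label{eq:small}
\sqrt L\,\Gamma=O\Bigl(\sqrt\Lambda+\frac{\Lambda}{\sqrt L}\Bigr)=o(\Lambda),\qquad
\frac{L\Gamma^2}{m}\le\frac{L\Gamma\gamma}{\min(m,k)}=o(\Lambda).
\end{equation}
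We have $2\log(f_p(Y)/\phi_W(Y))=F_W-F+Q_W$, where
\[
F_W=\sum_l\log\det\Sigma_{l,W},\qquad F=\sum_l\log\det\Sigma_l,\qquad
Q_W=\sum_l\yv_l^\top(\Sigma_{l,W}^{-1}-\Sigma_l^{-1})\yv_l,
\]
and $\E(F_W-F)=2L\,\cI_p(W)$.

\medskip\noindent\textbf{Step 1: the determinants.}
The gradient of $F_W$ with respect to $\gv_{l,i}$, for $i\in S\setminus W$, is $2p_i\Sigma_{l,W}^{-1}\gv_{l,i}$. Therefore
\[
\|\nabla F_W\|_2^2\le4b^2v^{-2}\sum_l\sum_{i\in S}\|\gv_{l,i}\|^2.
\]
For $|s|=v/(2\pi b\sqrt{mL})$, the right side of \eqref{eq:MP} is at most $(1-\frac1{4mL})^{-mLk/2}\le e^k$. So $|F_W-\E F_W|\le3k/|s|\le Ck\sqrt L\,\Gamma$, except with probability $2e^{-2k}$. By the union bound and \eqref{eq:small},
\[
\max_W|F_W-\E F_W|=o_P(k\Lambda).
\]

Next, $\Var(\log\det\Sigma_1)\le Ck^2\Gamma^2$. If $\sigma^2\ge k$, this follows from the Gaussian Poincar\'e inequality, which gives the bound $4b^2mk/\sigma^4$. If $\sigma^2<k$, it follows from Lemma~\ref{lem:schur} and $m\le2k\Gamma$. Thus $F-\E F=O_P(k\sqrt L\,\Gamma)=o_P(k\Lambda)$.

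\medskip\noindent\textbf{Step 2: the quadratic term.}
Fix $W$ and put
\[
M_l=\Sigma_{l,W}^{-1/2}\Sigma_l\Sigma_{l,W}^{-1/2},\qquad
\boldsymbol\zeta_l=M_l^{-1/2}\Sigma_{l,W}^{-1/2}\yv_l,\qquad
\uv_l=\Sigma_{l,W}^{-1/2}\boldsymbol\zeta_l.
\]
Given the operators, the $\boldsymbol\zeta_l$ are i.i.d.\ $N(0,I_m)$. They are therefore independent of the operators, and the $\uv_l$ are independent of the columns in $W$. Moreover,
\[
Q_W=\sum_l\boldsymbol\zeta_l^\top(M_l-I_m)\boldsymbol\zeta_l=\sum_l\sum_{i\in W}p_i\bigl(\langle\gv_{l,i},\uv_l\rangle^2-\|\uv_l\|^2\bigr).
\]
Given the $\uv_l$, this is a centered chi-square sum with nonnegative weights $p_i\|\uv_l\|^2$. The squares of the weights add up to at most $kb^2U/v^2$, where
\[
U=\sum_l\|\boldsymbol\zeta_l\|^4=\sum_l(\yv_l^\top\Sigma_l^{-1}\yv_l)^2.
\]
The variable $U$ does not depend on $W$, and $\E U\le3Lm^2$. The lower tail in \eqref{eq:LM} with $u=2k$, and the union bound, give $\min_WQ_W\ge-O_P(k\sqrt L\,\Gamma)$. For a single set $T$ we also have $\E Q_T^2\le CkL\Gamma^2$.

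These two steps prove (b). They also prove (a) with $\phi_W$ in place of $q_W$. It remains to show that $\max_W\log(q_W(Y)/\phi_W(Y))\le o_P(k\Lambda)$.

\medskip\noindent\textbf{Step 3: passing from $\phi_W$ to $q_W$.}
Fix $W$ and put
\[
\omega_l=\frac1{p(W)}\sum_{i\in W}p_i(w_{l,i}^2-1)>-1.
\]
Condition on the columns in $S\setminus W$ and on the speckle of the pixels in $W$. Then the $\yv_l$ are independent with laws $N(0,\Sigma_{l,W}+p(W)\omega_lI_m)$. Let $\psi_W$ be their joint density. By Markov's inequality, $q_W(Y)\le e^{2k}\psi_W(Y)$ except with probability $e^{-2k}$.

Under the same conditioning, diagonalizing $\Sigma_{l,W}$ gives
\begin{equation}\label{eq:mixture}
2\log\frac{\psi_W(Y)}{\phi_W(Y)}=\sum_{l,r}h(\beta_{lr})+\sum_{l,r}\beta_{lr}(\eta_{lr}^2-1),\qquad
\beta_{lr}=\frac{p(W)}{\mu_{lr}}\,\omega_l.
\end{equation}
Here the $\eta_{lr}$ are i.i.d.\ $N(0,1)$, and $\mu_{l1},\dots,\mu_{lm}\ge v$ are the eigenvalues of $\Sigma_{l,W}$. Each ratio $p(W)/\mu_{lr}$ is at most
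\[
\rho:=\frac{kb}{\sigma^2+kb}\le\min(1,Ck\Gamma/m).
\]

We now bound the $\omega_l$ uniformly in $W$. Put $d=p(W)/b\ge ck$. Then $1+\omega_l$ is a convex combination of the $w_{l,i}^2$ with weights at most $1/d$. By convexity of $x\mapsto-\log(1-2sx)$, its moment generating function is at most $(1-2s/d)^{-d/2}$ for all real $s<d/2$. Chernoff's bound gives $\PP(h(\omega_l)\ge u)\le2e^{-du/2}$, and hence $\E e^{dh(\omega_l)/4}\le3$. Therefore
\[
\sum_lh(\omega_l)\le\frac4d(L\log3+2k)
\]
except with probability $e^{-2k}$.

Let $e_l=(k^{-1}\sum_{i\in S}w_{l,i}^2-1)_+$. These variables do not depend on $W$, and $\E e_l^2\le2/k$ and $\E e_l^4\le C/k^2$. We have $|\omega_l|\le C(1+e_l)$. Treating $e_l\le1$ and $e_l>1$ separately also gives $\omega_l^2\le C(h(\omega_l)+e_l^2)$. Consequently
\begin{equation}\label{eq:omega}
\max_W\sum_l\bigl(h(\omega_l)+\omega_l^2\bigr)=O_P(1+L/k),\qquad
\max_{W,l}|\omega_l|=O_P(1+L^{1/4}k^{-1/2}).
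\end{equation}

If $\omega_l\ge0$, then $h(\beta_{lr})\le\rho^2\omega_l^2/2$. If $\omega_l<0$, the power series of $h$ gives $h(\beta_{lr})\le\rho^2h(\omega_l)$. By \eqref{eq:omega} and \eqref{eq:small},
\[
\max_W\sum_{l,r}\bigl(h(\beta_{lr})+\beta_{lr}^2\bigr)=O_P\bigl(m\rho^2(1+L/k)\bigr)=O_P\Bigl(k\Gamma+\frac{kL\Gamma^2}{m}\Bigr)=o_P(k\Lambda).
\]
Since $\rho\le\sqrt\rho\le C\sqrt{k\Gamma}$, we also have
\[
\max_{W,l,r}|\beta_{lr}|=O_P\bigl(1+(\sqrt L\,\Gamma)^{1/2}\bigr)=o_P(\Lambda).
\]
Apply the signed version of \eqref{eq:LM} with $u=2k$ to the last sum in \eqref{eq:mixture}, and take the union bound over $W$. The two preceding displays show that \eqref{eq:mixture} is at most $o_P(k\Lambda)$, uniformly in $W$. This proves (a).\qed

\section{Proofs of the corollaries}

\subsection{Proof of Corollary~\ref{cor:speckle}}

Write $j=\alpha k$ and $t=ub$, and fix $\theta>0$. By Lemma~\ref{lem:info}(d) and $h(x)\sim x^2/2$ as $x\to0$, the constraint $\theta L\,\cI(j,t)\le j\Lambda$ becomes
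\[
(1+o(1))\sqrt\theta\,\lambda u\le1-\alpha+\alpha u,
\]
uniformly in $j$ and $t$. We claim that
\[
\max\{\alpha u:\ 0\le\alpha\le1,\ r\le u\le1,\ \lambda u\le1-\alpha+\alpha u\}=\Phi(\lambda).
\]
For $\lambda\le1$, take $\alpha=u=1$. For $\lambda>1/r$, the set is empty. For $1<\lambda\le1/r$, we need $u\le1/\lambda$, and the best choice of $\alpha$ is $(1-\lambda u)/(1-u)$. The objective is then
\[
\frac{u(1-\lambda u)}{1-u}=2\lambda-1-\lambda(1-u)-\frac{\lambda-1}{1-u}.
\]
This is concave in $u$, with maximum $(\sqrt\lambda-\sqrt{\lambda-1})^2$ at $u=1-\sqrt{1-1/\lambda}$. That point is at least $r$ exactly when $\lambda\le1/(r(2-r))$. Otherwise the constrained maximum is at $u=r$. This proves the claim.

Rounding $\alpha$ down to a multiple of $1/k$ preserves the constraint, and $\Phi$ is continuous. Hence $\cE(\theta L)/(kb)\to\Phi(\sqrt\theta\,\lambda)$. Apply Theorem~\ref{thm:sharp} and let $\eps\to0$.\qed

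\subsection{Proof of Corollary~\ref{cor:noise}}

On $(0,\infty)$, $h(x)/x$ increases and $h(x)/x^2$ decreases. By Lemma~\ref{lem:info}(d), the constraint $\theta L\,\cI(j,t)\le j\Lambda$ therefore becomes
\[
(1+o(1))\,\theta\,h(mt/\sigma^2)\le h(mt_*/\sigma^2),
\]
uniformly in $j$ and $t$. Let $\theta=1\pm\eps$ with $\eps<1/4$. Eventually the constraint holds for all $j$ if $t\le(1-2\eps)t_0$, and fails for all $j$ if $t\ge(1+2\eps)t_0$. Apply Theorem~\ref{thm:sharp} and let $\eps\to0$, using $t_0\ne a$.\qed

\end{document}
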